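# Dvoretzky's theorem for the null space of a random matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a random matrix with i.i.d. entries of mean zero and variance one. We show that if the entries have a finite third moment, then the null space of $A$ is an almost spherical section of any given symmetric convex body. The range of dimensions and the exponential probability bound are those of the Gaussian case, up to constants depending on that moment. This covers Bernoulli matrices, whose ranges lack the property. The result follows from a concentration inequality for Lipschitz functions on the null space, which holds under finite variance alone with an additional error term. An example, in which the distribution depends on the dimension, shows that the order of this term cannot be improved in general.

## 1 Introduction

Vavasis [18] gave an elementary proof that the null space of an $m\times n$ Gaussian or Bernoulli matrix contains no vector with a small ratio $\|\mathbf v\|_1/\|\mathbf v\|_2$. His proof uses two properties of the distribution, a subgaussian tail bound (P1) and a small-ball bound (P2). The conclusion is a one-sided estimate for one norm.

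In the Gaussian case much more is true when $d=n-m$ is small. By Milman's form of Dvoretzky's theorem [10], as sharpened by Gordon [4] and Schechtman [16], any given norm is constant to within a factor $1\pm\epsilon$ on the unit sphere of the null space, provided $d$ is at most a constant times $\epsilon^2$ times the critical dimension of the norm. These proofs rest on orthogonal invariance. We ask whether the same theorem holds for the null space of a Bernoulli matrix, and what it requires of the distribution.

For the *range* of a Bernoulli matrix the theorem already fails in dimension two. The ratio of the 1-norm to the 2-norm is $\sqrt n$ for one column of length $n$ and about $\sqrt{n/2}$ for the sum of two. Non-Gaussian versions of the theorem have therefore restricted the norm or changed the ensemble. Mendelson and Tomczak-Jaegermann [9] obtain bounded distortion for spaces of cotype 2, and Mendelson [8] obtains it for all norms using a product of two random matrices. The closest result is that of Bartl and Mendelson [1]. They obtain distortion $1+\epsilon$ from the product of a symmetric subgaussian matrix and a matrix with rotation-invariant rows, with $\epsilon^2/\log(1/\epsilon)$ in place of $\epsilon^2$.

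For null spaces, one-sided bounds for general norms are known under weak assumptions [7]. The universality theorem of Oymak and Tropp [14], for symmetric entries with more than four moments, determines to leading order the codimension at which the null space avoids a given set. This is too coarse when the critical dimension is much smaller than $n$. For $d=1$ and subgaussian entries, Nguyen and Vu [13] show that several statistics of the null vector resemble those of a uniformly random unit vector.

We prove that the Gaussian theorem holds for every centered distribution with a finite third moment, with the factor $\epsilon^2$ and an exponentially small probability of failure. Neither symmetry nor P1 is needed. The main idea is to study a random *two-dimensional* subspace of the null space. After a slight smoothing of the entries, its density has an exact formula, and Maclaurin's inequality bounds that formula by the $m$th power of a quantity involving a single row.

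## 2 Almost spherical sections

Let $\sigma$ be the uniform probability measure on the unit sphere $S^{n-1}$, and let $\bar f=\int f\,d\sigma$. For a norm $\|\cdot\|$ on $\mathbf R^n$, let $M$ and $b$ be its mean and maximum on $S^{n-1}$. Its *critical dimension* is $k_*=n(M/b)^2$.

**Definition 1.** *A subspace $V\subset\mathbf R^n$ is an* $\epsilon$-spherical section *for $\|\cdot\|$ if for all $\mathbf v\in V$,*
$$(1-\epsilon)M\|\mathbf v\|_2\le\|\mathbf v\|\le(1+\epsilon)M\|\mathbf v\|_2 .$$

Throughout, $\xi$ has mean 0 and variance 1, the entries of the $m\times n$ matrix $A$ are independent copies of $\xi$, and $d=n-m\ge1$. Define
$$\tau(z)=E\big(\xi^2\min(1,|z\xi|)\big),\qquad \tau_n=\tau(1/\sqrt n).$$
By dominated convergence, $\tau(z)\to0$ as $z\to0$. Also, $\tau(z)\le |z|^{p-2}E|\xi|^p$ for $2<p\le3$.

**Theorem 1.** *There is a constant $C_0$, depending only on the distribution of $\xi$, such that for every 1-Lipschitz $f:S^{n-1}\to\mathbf R$ and every $t\ge0$, with probability at least $1-e^{-t}$,*
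$$\sup_{\mathbf v\in \mathrm{null}(A)\cap S^{n-1}}|f(\mathbf v)-\bar f|\le C_0\left(\sqrt{\frac{d+t}{n}}+\tau_n\right). \tag{1}$$

Note: if $\tau\le\omega$ for a function $\omega$ that tends to 0 at the origin, then $C_0$ can be chosen to depend only on $\omega$. In particular, it is uniform over distributions with a bounded $p$th moment, for each $p>2$.

**Corollary 2.** *Suppose $E|\xi|^3<\infty$. There is a $c_0>0$, depending only on this moment, such that for every norm and every $\epsilon\in(0,1)$, if $d\le c_0\epsilon^2k_*$, then $\mathrm{null}(A)$ is an $\epsilon$-spherical section with probability at least $1-\exp(-c_0\epsilon^2k_*)$.*

*Proof.* Apply Theorem 1 with $f=\|\cdot\|/b$ and $t=c_0\epsilon^2k_*$, noting that $\tau_n\le E|\xi|^3\sqrt{d/n}$. □

For the 1-norm, finite variance is enough. If $d=o(n)$, then (1) shows that with probability tending to 1, every nonzero null vector satisfies $\|\mathbf v\|_1/\|\mathbf v\|_2=(1+o(1))\sqrt{2n/\pi}$. Thus the least distortion $\Delta$ in the sense of [18] tends to $\pi/2$ for every fixed centered distribution of variance 1. For the $\infty$-norm and a finite third moment, (1) gives $\sqrt n\|\mathbf v\|_\infty=\sqrt{2\log n}+O(\sqrt{d+t})$ for all unit null vectors. The order of magnitude was found in [13] for subgaussian entries and $d=1$.

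The term $\sqrt{d/n}$ in (1) is unavoidable, since the projection of a coordinate vector onto $\mathrm{null}(A)$ has mean square length at least $d/n$. The next theorem concerns the term $\tau_n$.

**Theorem 3.** *Let $2<p<3$ and $d=1$. There are symmetric distributions $\mathcal D_n$ with variance 1 and uniformly bounded $p$th moments such that, for entries drawn from $\mathcal D_n$, the unit null vector satisfies*
$$\|\mathbf v\|_1/\sqrt n\le\sqrt{2/\pi}-0.1\,n^{1-p/2}$$
*with probability tending to 1.*

Here $\tau_n=O(n^{1-p/2})$, so (1) is attained up to a constant. It also follows that Corollary 2 is false if $c_0$ is required to depend only on a moment of order $p<3$. The example uses $\epsilon\to0$; we do not know whether finite variance suffices for every norm when $\epsilon$ is fixed.

Section 3 collects estimates for one row. Section 4 computes the density of a random plane in the null space, and Sections 5–6 bound it. Theorem 1 is proved in Section 7 and Theorem 3 in Section 8. The letter $K$ denotes universal constants, while $C$ and $c$ denote positive constants depending only on $\omega$. Their values may change from line to line.

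We will use Lévy's concentration inequality [11] in the following form: for 1-Lipschitz $f$ and $q\ge1$,
$$\Big(\int|f-\bar f|^q\,d\sigma\Big)^{1/q}\le K\sqrt{q/n}. \tag{2}$$
Our first lemma, a version of Morrey's inequality, explains why planes are enough.

**Lemma 4.** *Let $f$ be smooth on $S^{n-1}$, with spherical gradient $\nabla f$, and set*
$$Y(\mathbf v,\mathbf v')=|f(\mathbf v)-\bar f|+|\nabla f(\mathbf v)^T\mathbf v'|.$$
*If $(\mathbf v,\mathbf v')$ is a uniformly random orthonormal pair in a fixed subspace $V$ of dimension $d\ge2$, then*
$$\sup_{V\cap S^{n-1}}|f-\bar f|\le20\,\big(E(Y^{2d})\big)^{1/(2d)}.$$

*Proof.* Define $F(\mathbf x)=\|\mathbf x\|_2\,(f(\mathbf x/\|\mathbf x\|_2)-\bar f)$ on $V$. Let $\mathbf y$ be uniform in the unit ball of $V$, and let $N=(E\|\nabla F(\mathbf y)\|_2^{2d})^{1/(2d)}$. Fix a unit vector $\mathbf x\in V$. For $0<s\le1$, the density of $\mathbf x+s(\mathbf y-\mathbf x)$ is at most $s^{-d}$ times that of $\mathbf y$. Also, $|F(\mathbf y)|\le\|\nabla F(\mathbf y)\|_2$ by homogeneity. Integrating along the segment from $\mathbf x$ to $\mathbf y$ and using Hölder's inequality,
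$$|F(\mathbf x)|\le N+2\int_0^1s^{-1/2}N\,ds=5N.$$

The gradient of $F$ is constant on rays, so $N$ may be computed on the unit sphere of $V$. There $\|\nabla F(\mathbf v)\|_2\le|f(\mathbf v)-\bar f|+\|\mathbf z\|_2$, where $\mathbf z$ is the projection of $\nabla f(\mathbf v)$ onto $V\cap\mathbf v^\perp$. Given $\mathbf v$,
$$E\big((\mathbf z^T\mathbf v')^{2d}\big)=\|\mathbf z\|_2^{2d}\prod_{i=0}^{d-1}\frac{2i+1}{d-1+2i}\ge\|\mathbf z\|_2^{2d}\frac{d!}{(3d)^d}\ge(\|\mathbf z\|_2/3)^{2d}.$$
Hence $\|\nabla F(\mathbf v)\|_2^{2d}\le4^{2d}E(Y^{2d}\mid\mathbf v)$, and the lemma follows. □

## 3 Properties of the distribution

In this section we estimate the characteristic function of a row $\mathbf a^T$ of $A$. Define
$$\phi(z)=E(e^{iz\xi}),\qquad \ell(z)=\phi(z)-1+z^2/2,\qquad\psi(z)=1-|\phi(z)|^2,$$
and, for $\mathbf x\in\mathbf R^n$,
$$\Phi(\mathbf x)=E(e^{i\mathbf a^T\mathbf x}),\qquad\Theta(\mathbf x)=\frac1nE\big(\|\mathbf a\|_2^2e^{i\mathbf a^T\mathbf x}\big),\qquad\Psi(\mathbf x)=\Big(\sum_j\psi(x_j)\Big)^{1/2}.$$
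Note that $|\Phi|\le\exp(-\Psi^2/2)$. Fix $z_0\in(0,1]$ with $\omega(z_0)\le1/8$.

**Lemma 5.**

(a) *$\tau(sz)\le(1+|s|)\tau(z)$ and $\min(1,|z|)\le3\tau(z)\le3$. In particular, $n\tau_n^2\ge1/9$.*

(b) *$|\ell(z)|\le z^2\tau(z)$ and $|\ell''(z)|\le2\tau(z)$.*

(c) *The functions $\sqrt\psi$ and $\Psi$ are even and subadditive, $\psi(z)\le\min(1,z^2)$, and $\psi(z)\ge z^2/2$ for $|z|\le z_0$.*

(d) *For every unit vector $\mathbf x$, $\mathrm{Prob}(|\mathbf a^T\mathbf x|\ge1/4)\ge p_0$, where $p_0=z_0^2/32$.*

*Proof.* For (a), use the definition of $\tau$ and the bound $E(\xi^2;|\xi|\ge1/2)\ge3/4$. Part (b) follows from $|e^{is}-1-is+s^2/2|\le\min(s^2,|s|^3)$ and $\ell''(z)=E(\xi^2(1-e^{iz\xi}))$.

If $\xi'$ is an independent copy of $\xi$, then $\psi(z)=2E\sin^2(z(\xi-\xi')/2)$. This gives subadditivity, by Minkowski's inequality, and the bound $\psi(z)\le z^2$. For $|z|\le z_0$, part (b) gives $|\phi(z)|\le1-3z^2/8$, which completes (c).

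By (c), $|\Phi(z_0\mathbf x)|\le\exp(-z_0^2/4)$. Therefore
$$z_0^2/8\le E\big(1-\cos(z_0\mathbf a^T\mathbf x)\big)\le z_0^2/32+2\,\mathrm{Prob}(|\mathbf a^T\mathbf x|\ge1/4),$$
proving (d). □

Part (d) is Property P2 of [18]. Next we expand $\Theta$ to first order. Let $L=\ell-\ell''/n$.

**Lemma 6.** *For every unit vector $\mathbf v$ and every $r\ge0$,*
$$\Big|\Theta(r\mathbf v)-e^{-r^2/2}\Big(1+\sum_jL(rv_j)\Big)\Big|\le K(1+r)^6e^{-\Psi(r\mathbf v)^2/2}\Big(\frac1n+\sum_j\Big(v_j^2+\frac1n\Big)\tau(v_j)^2\Big).$$

*Proof.* All implied constants in this proof are universal. Let $\mathbf x=r\mathbf v$, $\Gamma=\exp(-\Psi(\mathbf x)^2/2)$, $y_j=\exp(-x_j^2/2)$, and $\epsilon_j=\phi(x_j)-y_j$. Let
$$\alpha=\sum_jx_j^2\tau(x_j),\qquad\alpha'=\frac1n\sum_j\tau(x_j).$$
By Lemma 5, $\epsilon_j=\ell(x_j)+O(x_j^2\tau(x_j)^2)$, so $\sum_j|\epsilon_j|=O(\alpha)$.

Both $|\phi(x_j)|$ and $y_j$ are at most $\exp(-\psi(x_j)/2)$, and this last number is at least $e^{-1/2}$. So for $s\in[0,1]$, the product $\prod_j(y_j+s\epsilon_j)$ with up to two factors omitted has modulus at most $e\Gamma$. Taylor's formula in $s$ gives $\Phi(\mathbf x)=e^{-r^2/2}+O(\Gamma\alpha)$ and
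$$\Phi(\mathbf x)=e^{-r^2/2}+\sum_j\epsilon_j\prod_{l\ne j}y_l+O(\Gamma\alpha^2).$$
Since $1-y_j=O(\tau(x_j))$, we have $\prod_{l\ne j}y_l=e^{-r^2/2}+O(\Gamma\tau(x_j))$. Thus
$$\Phi(\mathbf x)=e^{-r^2/2}\Big(1+\sum_j\ell(x_j)\Big)+O\Big(\Gamma\alpha^2+\Gamma\sum_jx_j^2\tau(x_j)^2\Big).$$

Next, $\prod_{l\ne j}\phi(x_l)=\Phi(\mathbf x)+O(\Gamma x_j^2)$, so
$$\Theta(\mathbf x)=\frac1n\sum_j(1-\ell''(x_j))\prod_{l\ne j}\phi(x_l)=\Phi(\mathbf x)-\frac{e^{-r^2/2}}n\sum_j\ell''(x_j)+O\Big(\Gamma\alpha\alpha'+\frac{\Gamma r^2}n\Big).$$
Combine the last two displays. To bound the errors, use $\alpha^2\le r^2\sum_jx_j^2\tau(x_j)^2$, $(\alpha')^2\le\frac1n\sum_j\tau(x_j)^2$, and $\tau(x_j)\le(1+r)\tau(v_j)$. □

The first-order term will enter through the function
$$\lambda(z)=\int_0^\infty\mathrm{Re}\,L(rz)\,re^{-r^2/2}\,dr.$$
The exact cancellation in the next lemma is the reason that three moments suffice.

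**Lemma 7.** *We have $|\lambda(z)|\le K(z^2+1/n)\tau(z)$. If $g\sim N(0,1)$, then $E(\lambda(g/\sqrt n))=0$.*

*Proof.* The bound follows from Lemma 5(a,b). Let $R$ have density $re^{-r^2/2}$ on $(0,\infty)$, independently of $g$, and let $X=Rg/\sqrt n$. Then $E(e^{isX})=1/(1+s^2/n)$ and $E(X^2)=2/n$. Now
$$L(z)=E\big((1+\xi^2/n)e^{iz\xi}\big)-1+z^2/2-1/n,$$
so $E(L(X))=1-1+1/n-1/n=0$. □

## 4 Density of a random plane in the null space

We say that $\xi$ is *$\eta$-smoothed* if it is the sum of some random variable and an independent $N(0,\eta^2)$ variable, with $\eta>0$. In Sections 4–6 we assume this, and we assume $d\ge2$. A row then has a smooth density $p$, and $V=\mathrm{null}(A)$ has dimension $d$ almost surely.

Let $\Pi$ be a uniformly random plane (two-dimensional subspace) in $V$. Let $\nu$ be the uniform probability measure on all planes in $\mathbf R^n$. For a plane $W$, define
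$$h(W)=\frac{2\pi}{n-2}\int_{W^\perp}\|\mathbf a\|_2^2\,p(\mathbf a)\,d\mathbf a,\qquad h_0(W)=2\pi\int_{W^\perp}p(\mathbf a)\,d\mathbf a.$$
Both equal 1 for Gaussian entries. Because $p$ is a Gaussian convolution, these integrals are finite and vary continuously when $W^\perp$ is translated.

**Lemma 8.** *For every nonnegative measurable function $F$ on planes,*
$$E(F(\Pi))\le\int Fh^m\,d\nu,\qquad E\big(F(\Pi)\,\mathrm{tr}(AA^T)^{-1}\big)\le n\int Fh_0h^{m-1}\,d\nu.$$

*Proof.* Consider two measures on the pairs $(W,A)$ such that $A$ has rank $m$ and $W\subset\mathrm{null}(A)$. In the first, $A$ has Lebesgue measure and $W$ is uniform in its null space. In the second, $W$ has distribution $\nu$ and the rows of $A$ have Lebesgue measure on $W^\perp$.

Both measures are invariant under the orthogonal group, which acts transitively on the pairs having a given $AA^T$. So each is determined by its image under $A\mapsto AA^T$. For $N\ge m$, the image of Lebesgue measure on $m\times N$ matrices has density proportional to $\det(AA^T)^{(N-m-1)/2}$; this is the Wishart Jacobian [12]. Taking $N=n$ and $N=n-2$, we see that the first measure is a constant times $\det(AA^T)$ times the second. (This is a case of the Blaschke–Petkantschin formula [17].)

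Hence the density of $\Pi$ with respect to $\nu$ is a constant, depending only on $m$ and $n$, times
$$\int_{(W^\perp)^m}\det(AA^T)\prod_{i=1}^m2\pi p(\mathbf a_i)\,d\mathbf a_i=m!\,e_m(\Sigma),\qquad\Sigma=2\pi\int_{W^\perp}\mathbf a\mathbf a^Tp(\mathbf a)\,d\mathbf a.$$
Here $e_m$ is the $m$th elementary symmetric function of the eigenvalues. The equality holds because $\det(AA^T)=\sum_{|J|=m}\det(A(:,J))^2$, and expanding $\det(A(:,J))^2$ shows that its integral is $m!\det\Sigma(J,J)$.

For Gaussian entries the density is 1 and $\Sigma$ is the projector onto $W^\perp$. This determines the constant, so in general the density is
$$e_m(\Sigma)\Big/\binom{n-2}m.$$
The $n-2$ eigenvalues of $\Sigma$ on $W^\perp$ are nonnegative with mean $h(W)$, and the other two are zero. Maclaurin's inequality gives $e_j(\Sigma)\le\binom{n-2}jh(W)^j$, proving the first bound.

For the second, $\det(AA^T)\,\mathrm{tr}(AA^T)^{-1}$ is the sum of the $m$ Gram determinants obtained by deleting one row. The same calculation gives the weight
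$$h_0\,e_{m-1}(\Sigma)\Big/\binom{n-2}m\le\frac m{d-1}\,h_0h^{m-1}.\qquad□$$

## 5 Probability of an exceptional null vector

Lemma 6 is useful only when $\Psi(r\mathbf v)$ grows with $r$. In this section we show that it does for nearly all null vectors. Let $u\in(0,1/2]$ be a parameter, which will be fixed in Section 6 in terms of $\omega$ alone. The constants $C,c$ here may depend on $u$. In this section and the next, $n$ is assumed to exceed a suitable such constant.

**Lemma 9.** *There are $\delta,c>0$ such that if $d\le\delta n$, then with probability at least $1-e^{-cn}$, every unit $\mathbf v\in V$ satisfies $\|\mathbf v(J)\|_2\le u$ for all index sets $J$ with $|J|\le\delta n$.*

*Proof.* Fix a unit vector $\mathbf w$. Let $P_k$ be the projector onto the null space of the first $k$ rows, and let $X_k=\|P_k\mathbf w\|_2^2$. This sequence is nonincreasing. If $X_k>0$ and $\mathbf a^T$ is row $k+1$, then
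$$X_{k+1}=X_k\left(1-\frac{(\mathbf a^T\mathbf e)^2}{\|P_k\mathbf a\|_2^2}\right),\qquad\mathbf e=\frac{P_k\mathbf w}{\|P_k\mathbf w\|_2}.$$
By Lemma 5(d) and Markov's inequality, with conditional probability at least $p_0/2$ we have both $(\mathbf a^T\mathbf e)^2\ge1/16$ and $\|P_k\mathbf a\|_2^2\le2(n-k)/p_0$. Thus, with $c_1=p_0^2/128$,
$$E(X_{k+1}^q)\le\exp\big(-c_1q/(n-k)\big)E(X_k^q)\qquad\text{for }q\le n-k.$$
For an integer $q$ with $d\le q<n$, multiplying over $k<n-q$ gives $E(X_m^q)\le(2q/n)^{c_1q}$. Take $q=\lfloor c_2n\rfloor$, where $c_2>0$ satisfies $(2c_2)^{c_1}\le u^2/(4e)$. Then $\mathrm{Prob}(\|P_m\mathbf w\|_2>u/2)\le e^{-q}$.

Let $s=\lfloor\delta n\rfloor$, with $\delta\le c_2/2$ so small that $\binom ns5^s\le e^{q/2}$. The unit sphere of each $s$-dimensional coordinate subspace has a $1/2$-net with at most $5^s$ points. By a union bound, with probability at least $1-e^{-q/2}$ we have $\|P_m\mathbf w\|_2\le u/2$ on all these nets. Then $\|P_m\mathbf w\|_2\le u$ for all unit $\mathbf w$ with at most $s$ nonzero entries. Since $\mathbf v^T\mathbf w=\mathbf v^TP_m\mathbf w$, the lemma follows. □

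Let $r_0=z_0\sqrt{\delta n}$. Call a unit vector $\mathbf v\in\mathbf R^n$ *spread* if
$$\|\mathbf v\|_\infty\le u\qquad\text{and}\qquad\Psi(r\mathbf v)\ge r/2\quad\text{for }0\le r\le r_0.$$
On the event of Lemma 9, every unit null vector is spread. Indeed, its entries of magnitude at most $(\delta n)^{-1/2}$ carry at least $3/4$ of its squared length, and Lemma 5(c) applies to them.

For larger $r$ we adapt the least common denominator method of Rudelson and Vershynin [15], in a distribution-dependent form similar to that of [6]. We compare volumes instead of counting nets. Given $\mu\in(0,1]$, let
$$\beta=\sqrt{\mu n},\qquad T=e^{\mu n/16}.$$
Call a spread vector $\mathbf v$ *resonant* if $\Psi(r\mathbf v)\le\beta$ for some $r\in[r_0,T]$.

**Lemma 10.** *The constant $\mu$ can be chosen so that a uniformly random unit vector of $V$ is resonant with probability at most $2e^{-n}$. The probability is over both $A$ and the vector.*

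*Proof.* In this proof $C$ does not depend on $\mu$. We take $\mu$ small enough that $\beta\le r_0/8$, and $n$ large enough that $\beta\ge1$. For an integer $k$, let $\mathcal R_k$ be the set of resonant vectors for which the first such $r$ lies in $[k,k+1)$. Only $r_0/2\le k\le T$ can occur, so $\beta\le k/4$. Define
$$U=\{\rho\mathbf v+\mathbf y:\mathbf v\in\mathcal R_k,\ k\le\rho\le k+1,\ \|\mathbf y\|_2<\beta\},\qquad Q=\int_U\exp\left(-\frac{\|A\mathbf x\|_2^2}{2\beta^2}\right)d\mathbf x.$$
The set $U$ is open and deterministic.

First we bound its volume. Every $\mathbf x\in U$ satisfies $\|\mathbf x\|_2\le2k$ and, by Lemma 5(c), $\Psi(\mathbf x)\le3\beta$. Therefore
$$\mathrm{vol}(U)\le e^{13n}\left(\int_{-\infty}^\infty e^{-nz^2/k^2-\psi(z)/\mu}\,dz\right)^n.$$
If $z_*$ minimizes $\psi$ on an interval of length $z_0$, then on that interval
$$2\sqrt{\psi(z)}\ge\sqrt{\psi(z-z_*)}\ge|z-z_*|/\sqrt2.$$
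So the integral of $e^{-\psi/\mu}$ over the interval is at most $\sqrt{8\pi\mu}$. Summing over intervals and using $k\ge r_0/2$ gives $\mathrm{vol}(U)\le(Ck\sqrt{\mu/n})^n$.

Next fix $\mathbf x=\rho\mathbf v+\mathbf y\in U$. For $|s|\le1/2$ we have $|s|\rho\le k$, so
$$\Psi(s\mathbf x)\ge\min(|s|k/2,\beta)-|s|\beta\ge\min(|s|k/4,\beta/2).$$
Consequently,
$$E\exp\left(-\frac{(\mathbf a^T\mathbf x)^2}{2\beta^2}\right)=\frac\beta{\sqrt{2\pi}}\int\Phi(s\mathbf x)e^{-\beta^2s^2/2}\,ds\le K\beta\left(\frac1k+e^{-\beta^2/8}\right)\le\frac{2K\beta}k.$$
By independence of the rows,
$$E(Q)\le\big(Ck\sqrt{\mu/n}\big)^n\big(K\sqrt{\mu n}/k\big)^m. \tag{3}$$

Now we bound $Q$ from below. By Hadamard's inequality, $E\det(AA^T+2nI)\le(3n)^m$. So the event $\Omega$ that $\det(AA^T+2nI)\le e^n(3n)^m$ has probability at least $1-e^{-n}$. Consider the Gaussian distribution on $V^\perp$ with density proportional to $\exp(-(\|A\mathbf y\|_2^2+2n\|\mathbf y\|_2^2)/(2\beta^2))$. It has $E\|\mathbf y\|_2^2\le\beta^2/2$, so at least half its mass lies in $\|\mathbf y\|_2<\beta$. Hence, on $\Omega$,
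$$\int_{\mathbf y\in V^\perp,\ \|\mathbf y\|_2<\beta}e^{-\|A\mathbf y\|_2^2/(2\beta^2)}\,d\mathbf y\ge\frac{(2\pi\beta^2)^{m/2}}{2\det(AA^T+2nI)^{1/2}}\ge e^{-n}\mu^{m/2}.$$

Let $\theta_k$ be the fraction of the unit sphere of $V$ that lies in $\mathcal R_k$. The points $\rho\mathbf v$ with $\mathbf v\in\mathcal R_k\cap V$ and $k\le\rho\le k+1$ have $d$-dimensional volume at least $\theta_kk^{d-1}n^{-d/2}$. Thus, on $\Omega$,
$$Q\ge\theta_kk^{d-1}n^{-d/2}e^{-n}\mu^{m/2}.$$
Comparing with (3) and using $n=m+d$, we obtain $E(\theta_k;\Omega)\le k(C\sqrt\mu)^n$. Choose $\mu$ so that $C\sqrt\mu\le e^{-2}$. The sum over $k\le T$ is then at most $e^{-n}$. □

## 6 Bounding the density

Call a plane *good* if all its unit vectors are spread and the fraction of them that are resonant is at most $1/(nT^2)$. Let $\mathcal G$ be the set of good planes. For $d\le\delta n$, Lemmas 9 and 10 and Markov's inequality give
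$$\mathrm{Prob}(\Pi\notin\mathcal G)\le e^{-cn}. \tag{4}$$

**Lemma 11.** *The parameter $u$ can be chosen, depending only on $\omega$, so that the following holds. If $\xi$ is $\eta$-smoothed with $\eta=T^{-1/2}$, then $h_0\le K$ on $\mathcal G$, and*
$$\int_{\mathcal G}\max(1,h)^{2n}\,d\nu\le\exp(Cn\tau_n^2).$$

*Proof.* Let $\mathbf v$ be spread. Since $|\phi(z)|\le e^{-\eta^2z^2/2}$, $|\phi''|\le1$, and $\|\mathbf v\|_\infty\le1/2$, both $|\Phi(r\mathbf v)|$ and $|\Theta(r\mathbf v)|$ are at most $e^{-\eta^2r^2/4}$. Define
$$H(\mathbf v)=\int_0^\infty\mathrm{Re}\,\Theta(r\mathbf v)\,r\,dr,\qquad H_0(\mathbf v)=\int_0^\infty\mathrm{Re}\,\Phi(r\mathbf v)\,r\,dr.$$
The range $r>T$ contributes at most $2Te^{-T/4}\le1/n$ to each integral, and each integral is at most $T^2$. For $W\in\mathcal G$, Fourier inversion in $W$ gives
$$h(W)=\frac n{n-2}\,\mathrm{avg}\,H,\qquad h_0(W)=\mathrm{avg}\,H_0,$$
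where avg is the mean over the unit circle of $W$. Resonant vectors contribute at most $1/n$ to either mean.

If $\mathbf v$ is spread and not resonant, then $\Psi(r\mathbf v)\ge\min(r/2,\beta)$ on $[0,T]$. Since $T^8=e^{\beta^2/2}$,
$$\int_0^T(1+r)^7e^{-\Psi(r\mathbf v)^2/2}\,dr\le K.$$
This proves $h_0\le K$ on $\mathcal G$. It also lets us integrate Lemma 6 against $r\,dr$ over $[0,T]$. The main term in that lemma has modulus at most $(3+r^2)e^{-r^2/2}$, so extending its integral to infinity costs at most $1/n$. We obtain
$$H(\mathbf v)\le1+\sum_jw(v_j)+\frac Kn,\qquad w(z)=\lambda(z)+K_1\Big(z^2+\frac1n\Big)\tau(z)^2.$$
By Lemma 7, $|w(z)|\le K_2(z^2+1/n)\tau(z)$. The constants $K_1,K_2$ are universal, so we may now fix $u\le1/2$ with $\omega(u)\le1/(16K_2)$.

Using $1+s\le e^s$ and Jensen's inequality, every good plane satisfies
$$\max(1,h)^{2n}\le K\Big(1+\mathrm{avg}\,\prod_je^{2nw(v_j)}\Big).$$
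Let $F(z)=e^{2nw(z)}$ for $|z|\le u$, and $F(z)=0$ otherwise. It remains to bound $\int\prod_jF(v_j)\,d\sigma$.

Under $\sigma$, the joint density of any $k\le(n+1)/2$ coordinates of $\sqrt n\,\mathbf v$ is at most $K$ times the standard Gaussian density (compare [3]). Indeed, the ratio at $\mathbf x$ is the $\chi^2_{n-k}$ density at $n-\|\mathbf x\|_2^2$ divided by the $\chi^2_n$ density at $n$. By Stirling's formula, the former is at most $K/\sqrt n$ and the latter is at least $1/(K\sqrt n)$. Splitting the coordinates into two halves and applying the Cauchy–Schwarz inequality,
$$\int\prod_jF(v_j)\,d\sigma\le K\,\big(E(e^Z;|g|\le u\sqrt n)\big)^{n/2},$$
where $g\sim N(0,1)$ and $Z=4nw(g/\sqrt n)$.

By Lemma 5(a), $|Z|\le K(1+|g|)^3\tau_n$. By Lemma 7, $E(Z)\le K\tau_n^2$. By the choice of $u$, $|Z|\le(1+g^2)/4$ when $|g|\le u\sqrt n$. Since $e^Z\le1+Z+Z^2e^{|Z|}$,
$$E(e^Z;|g|\le u\sqrt n)\le1+E(Z)+\frac{E|Zg|}{u\sqrt n}+E\big(Z^2e^{(1+g^2)/4}\big)\le1+C\tau_n^2.$$
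Here we used $1/\sqrt n\le3\tau_n$. The same inequality allows the constant factors to be absorbed into $\exp(Cn\tau_n^2)$. □

## 7 Proof of the main theorem

We now drop the assumption that $\xi$ is smoothed. Let $c_*>0$ be a small constant to be determined, and let $d'=\lceil d+t+n\tau_n^2\rceil$. If $d'>c_*n$, then (1) holds for a large enough $C_0$, because $|f-\bar f|\le2$. Otherwise, delete $d'-d$ rows of $A$, which can only enlarge the null space. Renaming $d'$ as $d$, we may assume
$$\max(2,\ t+1,\ n\tau_n^2)\le d\le c_*n,$$
and we must bound the left side of (1) by $C\sqrt{d/n}$. Note that $n\ge2/c_*$ is as large as we please. Averaging over small rotations approximates $f$ uniformly by smooth 1-Lipschitz functions, so we may also assume that $f$ is smooth.

Let $G$ be an independent standard Gaussian matrix, and set
$$\tilde A=\sqrt{1-\eta^2}\,A+\eta G.$$
The function $x^2\min(1,|zx|)$ grows by a factor of at most 8 when $x$ is doubled, and its mean under $N(0,1)$ is at most $2\min(1,|z|)\le6\tau(z)$. So for every $\eta\in(0,1)$, the entries of $\tilde A$ have $\tilde\tau\le56\tau$. Fix the constants of Sections 3–6 using $56\omega$, and then take $\eta=T^{-1/2}=e^{-\mu n/32}$. For $c_*\le\delta$, all the results of those sections apply to $\tilde A$.

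First we prove the bound for $\tilde A$. Let $S$ be the supremum of $|f-\bar f|$ over its unit null vectors. A uniformly random orthonormal pair in $\mathrm{null}(\tilde A)$ is a uniformly random orthonormal basis of the plane $\Pi$. By Lemma 4, $E(S^{2d})\le20^{2d}E(Y^{2d})$.

For a uniformly random orthonormal pair in $\mathbf R^n$, the mean of $Y^{4d}$ is at most $(Kd/n)^{2d}$. This follows by applying (2) to $f$ and, for fixed $\mathbf v$, to the linear function $\nabla f(\mathbf v)^T\mathbf v'$. So Lemma 8, the Cauchy–Schwarz inequality, and Lemma 11 give
$$E(Y^{2d};\Pi\in\mathcal G)\le\Big(\int_{\mathcal G}h^{2m}\,d\nu\Big)^{1/2}(Kd/n)^d\le(Cd/n)^d,$$
where we used $n\tau_n^2\le d$. Since $Y\le3$ and $e^{-s}\le1/s$ for $s>0$, (4) gives
$$E(Y^{2d};\Pi\notin\mathcal G)\le9^de^{-cn}\le\big(9d/(cn)\big)^d.$$
Therefore $E(S^{2d})\le(Cd/n)^d$, and by Markov's inequality,
$$\mathrm{Prob}\big(S>C\sqrt{d/n}\big)\le e^{-2d}. \tag{5}$$

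It remains to pass from $\tilde A$ to $A$. The second bound of Lemma 8 and Lemma 11 show that $E(\mathrm{tr}(\tilde A\tilde A^T)^{-1};\Pi\in\mathcal G)\le Kne^{Cd}$. Also, $E(\sigma_{\max}(G)^2)\le n^2$. Hence the inequalities
$$\sigma_{\min}(\tilde A)\ge\eta^{1/2},\qquad\sigma_{\max}(G)\le\eta^{-1/4}$$
both hold except with probability at most $Kne^{Cd}\eta+e^{-cn}+n^2\eta^{1/2}$. This is at most $e^{-2d}$ once $c_*$ is small enough.

When they hold, any unit $\mathbf v\in\mathrm{null}(A)$ satisfies $\|\tilde A\mathbf v\|_2\le\eta^{3/4}$, so its distance from $\mathrm{null}(\tilde A)$ is at most $\eta^{1/4}$. It is therefore within $2\eta^{1/4}\le1/\sqrt n$ of a unit null vector of $\tilde A$, and $|f(\mathbf v)-\bar f|\le S+1/\sqrt n$. Together with (5), this gives (1) except with probability at most $2e^{-2d}\le e^{-t}$. This proves Theorem 1. □

## 8 Sharpness of the error term

In this section we prove Theorem 3. Let $\theta=n^{1-p/2}$ and $N=\theta n$, so that $\theta\to0$ and $N/\sqrt n\to\infty$. Let $\zeta$ equal each of $\pm1$ with probability $\theta/(2n)$ and equal 0 otherwise. With $g\sim N(0,1)$ independent of $\zeta$, let $\mathcal D_n$ be the distribution of
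$$(g+20\sqrt n\,\zeta)/\sqrt{1+400\theta}.$$
It has variance 1, and its $p$th moment is bounded because $n^{p/2}\theta/n=1$. Up to a scalar, $A=G+20\sqrt n\,B$, where $G$ is standard Gaussian and the entries of $B$ are copies of $\zeta$.

Let $I$ and $J$ index the nonzero rows and columns of $B$. Call a nonzero entry *isolated* if it is the only one in both its row and its column, and let $J_1$ index the columns of the isolated entries. With probability tending to 1, $B$ has $(1+o(1))N$ nonzero entries. The expected number that are not isolated is at most $2\theta N$. So we may condition on a $B$ for which $|I|$, $|J|$, and $|J_1|$ are all $(1+o(1))N$.

The null space $V'$ of the rows outside $I$ is a uniformly distributed subspace of dimension $|I|+1$, independent of $G(I,:)$. Recall [2] that the singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, all lie within $\sqrt l+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$. Apply this to $G(I,:)$ restricted to $V'$, to a Gaussian matrix whose range is $V'$, and to the rows $J$ of that matrix. With probability tending to 1, all unit $\mathbf x\in V'$ satisfy
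$$\|G(I,:)\mathbf x\|_2\le4\sqrt N,\qquad\|\mathbf x(J)\|_2\le4\sqrt{N/n}.$$
The unit null vector $\mathbf v$ lies in $V'$, and the rows with isolated entries give $20\sqrt n\,\|\mathbf v(J_1)\|_2\le\|G(I,:)\mathbf v\|_2$. Therefore
$$\|\mathbf v(J)\|_1\le\sqrt{|J_1|}\,\|\mathbf v(J_1)\|_2+\sqrt{|J|-|J_1|}\,\|\mathbf v(J)\|_2\le(0.2+o(1))N/\sqrt n.$$

The columns in the complement $\bar J$ are standard Gaussian, so the direction of $\mathbf v(\bar J)$ is uniform up to sign. The mean of the 1-norm on $S^{k-1}$ is $\sqrt{2k/\pi}+o(1)$, and its variance is bounded by (2). Since $N/\sqrt n\to\infty$, with probability tending to 1,
$$\|\mathbf v(\bar J)\|_1\le\sqrt{2(n-|J|)/\pi}+o(N/\sqrt n)\le\sqrt{2n/\pi}-0.39N/\sqrt n.$$
Adding the last two bounds and dividing by $\sqrt n$ proves Theorem 3. □
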